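# Sharp exponential integrability and three tail temperatures of dissipative splitting methods for the stochastic Langevin equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Dang, Hong and Zhang split the stochastic Langevin equation into a Hamiltonian part, treated by a conservative method, and a strictly dissipative linear part. We ask how much of the exponential integrability of the Gibbs measure survives in the invariant measures of their schemes. The answer is exactly half: at inverse temperature $\beta$, the critical exponent is $\beta/2$ for every step size. The loss is not monotone in the energy. For a class of potentials of degree $2m$, in any dimension, the energy tail of the averaged vector field schemes decays at the successive rates $\beta$, $m\beta$ and $\beta/2$. At the second transition we prove a large deviation principle with an explicit rate function, which comes from a Langevin equation for the Legendre transform of the potential. Finally, we give a scheme in the same class that keeps the strict dissipation and recovers the exponent $\beta$.

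**Keywords.** Stochastic Langevin equation · Splitting method · Invariant measure · Exponential integrability · Large deviations

## 1. Introduction

This paper concerns the high-energy behaviour of splitting methods for the stochastic Langevin equation
$$
dP=-\upsilon P\,dt-\nabla U(Q)\,dt+\sigma\,dW_t,\qquad dQ=P\,dt. \tag{1.1}
$$
Here $\upsilon,\sigma>0$, $W$ is a $d$-dimensional Wiener process, and $U$ grows superquadratically. We write $H_0(p,q)=\frac12|p|^2+U(q)$ and $\beta=2\upsilon/\sigma^2$.

### 1.1. Ergodicity and exponential integrability

The Gibbs measure $\pi\propto e^{-\beta H_0}dp\,dq$ integrates $e^{\theta H_0}$ exactly when $\theta<\beta$. For a solution started at a point, these moments are finite at all times [13, Section 4.8].

Chen, Dang, Hong and Zhang [3] write (1.1) as the sum of the Hamiltonian system with energy
$$
H(p,q)=H_0(p,q)+\tfrac{\upsilon}{2}\,p\cdot q
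$$
and the linear system
$$
dp=-\tfrac\upsilon2p\,dt+\sigma\,dW_t,\qquad dq=-\tfrac\upsilon2q\,dt. \tag{1.2}
$$
Half of the friction is thereby moved to the position, which makes (1.2) strictly dissipative. They discretize the first system by a method that conserves $H$, and solve (1.2) exactly. For $d=1$ and $U=q^4/4$ they obtain ergodicity, first-order convergence, and a finite-time bound on $\mathbb E\exp\{e^{-\sigma^2t_n}H(X_n)\}$, where $X_n$ is the numerical solution at time $t_n$.

The exponent in this bound decays in time, so it gives no information on the invariant measure $\pi_\tau$ at step size $\tau$. This suggests a question joining the two properties. *For which $\theta$ is $\pi_\tau(e^{\theta H})$ finite, and does the threshold tend to $\beta$ as $\tau\to0$?* We study the finer quantity
$$
\beta_\tau(E):=-E^{-1}\log\pi_\tau(H>E),
$$
the inverse temperature seen at energy $E$. For the Gibbs measure it tends to $\beta$ as $E\to\infty$.

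### 1.2. Existing works, motivation, and plan

Finite-time exponential moment bounds for discretizations of (1.1) are proved in [3, 4, 5, 13]. Jin [14] obtains bounds uniform in time for a dissipative auxiliary variable scheme. Huang and Li [12] use a discrete gradient step to retain exponential energy moments in a quartic example. Chen, Chen, Hong and Tretyakov [2] construct explicit ergodic integrators that converge uniformly in time for observables of polynomial growth. Closest to our question is the work of Hong, Jin, Sheng and Sun [11], which compares the large deviations of exact and numerical invariant measures for the harmonic potential, at small noise or large friction. To our knowledge, neither the critical exponent nor the tail asymptotics of a numerical invariant measure of (1.1) has been determined in the superquadratic case.

Our results are the following.

1. For the three conservative schemes of [3], and for their Strang version, the critical exponent is $\beta/2$ at every step size (Theorem 2.2 and Section 4).
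2. For the averaged vector field schemes, $\beta_\tau(E)$ has three plateaus (Theorem 3.1). For a quartic potential they are:

| Energy | $1\ll E\ll\tau^{-4}$ | $\tau^{-4}\ll E\ll\tau^{-8}$ | $E\gg\tau^{-8}$ |
|---|---|---|---|
| Limit of $\beta_\tau(E)$ | $\beta$ | $2\beta$ | $\beta/2$ |

3. The second transition obeys a full large deviation principle (Theorem 3.2).
4. An energy-dependent step in the Hamiltonian part removes both anomalous plateaus (Theorem 3.3).

The mechanism is as follows. System (1.2) removes energy at a rate close to $\frac\upsilon2(|p|^2+q\cdot\nabla U)$, while the noise acts only through $p$. If the time averages of $q\cdot\nabla U$ and $|p|^2$ have ratio $r$, the effective inverse temperature is $(1+r)\beta/2$. The virial theorem gives $r=1$ for the exact flow. Once the step no longer resolves the oscillation, the scheme obeys a different virial theorem, with $r=2m-1$ for a potential of degree $2m$. At still higher energies it stops exchanging kinetic and potential energy, and $r=0$ becomes possible.

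Several ideas are borrowed. Midpoint-type methods are known to misbehave on unresolved oscillations [1], and implicit methods can give wrong invariant distributions for stiff stochastic equations [15]. High-energy averaging with correctors appears in [9]. The proof of Theorem 3.2 follows the quasi-potential method of [7]. State-dependent time transformations are classical [8, Chapter VIII].

Section 2 introduces the schemes and finds their critical exponent. Section 3 treats the joint limit of small step and high energy. Section 4 contains examples and extensions, and Appendix A contains two auxiliary proofs. The letters $c,C$ denote positive constants that may change from line to line.

## 2. The splitting methods and their critical exponent

### 2.1. Construction

We use two assumptions, the second of which implies the first.

**(A)** $U\in C^2(\mathbb R^d)$, and $q\cdot\nabla U(q)/|q|^2\to\infty$ as $|q|\to\infty$.

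**(B)** $U$ is an even polynomial of degree $2m\ge4$, and its homogeneous part $U_*$ of degree $2m$ has positive definite Hessian away from the origin.

For example, (B) holds for $|q|^4/4$ and for $(|q|^2-1)^2$. Under (A) we have $U/|q|^2\to\infty$ and $H/H_0\to1$ at infinity. Consequently,
$$
|q|=o(\sqrt E),\qquad |p|\le(1+o(1))\sqrt{2E}\qquad\text{on }\{H\le E\}. \tag{2.1}
$$
Fix $C_H$ such that $\hat H:=H+C_H\ge1$.

A measurable map $\Upsilon$ of $\mathbb R^{2d}$ is *conservative* if $H\circ\Upsilon=H$. Let $\tau\in(0,1)$, $t_n=n\tau$ and $\rho=e^{-\upsilon\tau/2}$. The method of [3] defines $X_n=(P_n,Q_n)$ by
$$
(\bar P_n,\bar Q_n)=\Upsilon(X_n),\qquad P_{n+1}=\rho\bar P_n+\Xi_n,\qquad Q_{n+1}=\rho\bar Q_n, \tag{2.2}
$$
where $\Xi_n=\sigma\int_{t_n}^{t_{n+1}}e^{-\upsilon(t_{n+1}-s)/2}dW_s$.

For $\omega\in\{0,\frac12\}$ and $h>0$, consider the map $(p,q)\mapsto(p',q')$ given by
$$
\begin{aligned}
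p'&=p-h\int_0^1\nabla U(q+s(q'-q))\,ds-\tfrac{h\upsilon}2\big(\omega p+(1-\omega)p'\big),\\
q'&=q+\tfrac h2(p+p')+\tfrac{h\upsilon}2\big((1-\omega)q+\omega q'\big).
\end{aligned} \tag{2.3}
$$
Every solution of (2.3) conserves $H$. With $h=\tau$, the choices $\omega=\frac12$ and $\omega=0$ give the SAVF and SPAVF schemes of [3].

Under (B), we define the *capped scheme* by taking $\omega=\frac12$ and
$$
h=\tau\big(1+\tau\hat H(p,q)^{(m-1)/m}\big)^{-1/2}. \tag{2.4}
$$
Its stochastic step still has length $\tau$.

Let $Y_t=(p_t,q_t)$ be the interpolation with $Y_0=X_0$ that solves (1.2) on $(t_n,t_{n+1}]$, starting from $\Upsilon(X_n)$. Then $Y_{t_n}=X_n$. Although $Y$ jumps, its energy $\mathcal E_t=H(Y_t)$ is continuous. Put
$$
\hat p=p+\tfrac\upsilon2q,\qquad w(q)=q\cdot\nabla U(q)-\tfrac{\upsilon^2}4|q|^2-\tfrac{d\sigma^2}{\upsilon}.
$$
Itô's formula gives
$$
\mathcal E_t=\mathcal E_0-\tfrac\upsilon2(A_t+B_t)+\mathcal M_t, \tag{2.5}
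$$
where
$$
A_t=\int_0^t|\hat p_s|^2ds,\qquad B_t=\int_0^tw(q_s)\,ds,\qquad \mathcal M_t=\sigma\int_0^t\hat p_s\cdot dW_s.
$$
We write $\mathcal L^S$ for the generator of (1.2). The laws $\mathbb P_X$ and $\mathbb P_{\pi_\tau}$ correspond to $X_0=X$ and to a stationary start.

### 2.2. Ergodicity and exponential integrability

**Lemma 2.1.** *Assume (A) and let $0<\theta<\beta/2$. There is a constant $C_\theta$, independent of $\tau$ and of the conservative map, such that*
$$
\mathbb E_Xe^{\theta\mathcal E_t}\le e^{-t}e^{\theta H(X)}+C_\theta.
$$
*Every invariant probability measure satisfies $\pi_\tau(e^{\theta H})\le C_\theta$ and*
$$
\mathbb P_{\pi_\tau}\Big(\sup_{t\le T}\mathcal E_t\ge a\Big)\le C_\theta(1+T)e^{-\theta a}.
$$

*Proof.* We have
$$
\mathcal L^Se^{\theta H}=-\tfrac{\theta\upsilon}2\big[(1-2\theta/\beta)|\hat p|^2+w\big]e^{\theta H}\le-e^{\theta H}+C_\theta,
$$
because the bracket tends to infinity at infinity. Itô's formula and localization give the first bound. For the second, apply the first to $e^{\theta H}\wedge L$ using Jensen's inequality, integrate against $\pi_\tau$, and let $n\to\infty$ and then $L\to\infty$. The third follows since $e^{\theta\mathcal E_t}-C_\theta t$ is a local supermartingale. ∎

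For $(p',q')=\Upsilon(p,q)$, define
$$
\delta_\tau(E)=\sup_{H(p,q)\le E}(|p|-|p'|)^+.
$$

**Theorem 2.2.** *Assume (A), fix $\tau$, and let $\Upsilon$ be conservative with $\delta_\tau(E)=o(\sqrt E)$ as $E\to\infty$. This holds for SAVF and SPAVF, with any measurable choice of solution of (2.3). Then every invariant probability measure satisfies*
$$
\lim_{E\to\infty}\beta_\tau(E)=\beta/2.
$$
*In particular, $\pi_\tau(e^{\theta H})$ is finite for $\theta<\beta/2$ and infinite for $\theta>\beta/2$. Moreover, if $2\theta(1-e^{-\upsilon t_N})>\beta$, then*
$$
\max_{n\le N}\mathbb E_Xe^{\theta H(X_n)}=\infty\qquad\text{for every }X.
$$

*Proof.* For SAVF and SPAVF, the second line of (2.3) gives
$$
|p+p'|\le C(|q|+|q'|)/\tau. \tag{2.6}
$$
By (2.1), this implies $\delta_\tau(E)=o(\sqrt E)$.

Let $\mathbf e_n=\bar P_n/|\bar P_n|$, or a fixed unit vector if $\bar P_n=0$. The variables $\gamma_n=\mathbf e_n\cdot\Xi_n$ are independent centred Gaussians of variance $2(1-\rho^2)/\beta$. If $H(X_n)\le E$, then
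$$
|P_{n+1}|\ge\mathbf e_n\cdot P_{n+1}\ge\rho|P_n|-\delta_\tau(E)+\gamma_n.
$$
Put $\Gamma_N=\sum_{n<N}\rho^{N-1-n}\gamma_n$, a centred Gaussian of variance $2(1-e^{-\upsilon t_N})/\beta$. If $H(X_n)\le E$ for all $n\le N$, then $\Gamma_N\le|P_N|+N\delta_\tau(E)$. By (2.1), for any initial law,
$$
\sum_{n=0}^N\mathbb P(H(X_n)>E)\ge\mathbb P\Big(\Gamma_N>(1+o(1))\sqrt{2E}+N\delta_\tau(E)\Big). \tag{2.7}
$$
For fixed $N$, the right side equals
$$
\exp\Big\{-\frac{\beta E\,(1+o(1))}{2(1-e^{-\upsilon t_N})}\Big\}.
$$
This proves the last assertion. With a stationary start, letting $E\to\infty$ and then $N\to\infty$ gives $\limsup\beta_\tau(E)\le\beta/2$. Lemma 2.1 gives the reverse bound. ∎

The next statement extends the ergodicity result of [3] to the setting needed below. Its proof is in Appendix A.

**Proposition 2.3.** *Assume (B) and let $\tau$ be small. For the SAVF, SPAVF and capped schemes, (2.3) is uniquely solvable, and (2.2) is geometrically ergodic with a unique invariant probability measure.*

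## 3. Tail temperatures and large deviations

Assume (B) throughout this section, and put
$$
k=2m-1,\qquad E_1=\tau^{-2m/(m-1)},\qquad E_2=E_1^2.
$$

**Theorem 3.1.** *For SAVF and SPAVF, as $\tau\to0$ and $E\to\infty$,*
$$
\beta_\tau(E)\longrightarrow
\begin{cases}
\beta,& E/E_1\to0,\\
m\beta,& E/E_1\to\infty\ \text{ and }\ E/E_2\to0,\\
\beta/2,& E/E_2\to\infty.
\end{cases}
$$

**Theorem 3.2.** *For SAVF and SPAVF, the laws of $(E_2^{-1/2}p,\;E_2^{-1/(2m)}q)$ under $\pi_\tau$ satisfy a large deviation principle as $\tau\to0$, with speed $E_2$ and good rate function*
$$
I(p,q)=\beta\Big(\frac14|p|^2+mU_*(q)+\frac k4\Big|p+\frac{m\upsilon}{4k}\nabla U_*(q)\Big|^2\Big). \tag{3.1}
$$

**Theorem 3.3.** *For the capped scheme, $\beta_\tau(E)\to\beta$ as $\tau\to0$ and $E\to\infty$, with no relation between $\tau$ and $E$. For every $\theta\in(0,\beta)$,*
$$
\limsup_{\tau\to0}\pi_\tau(e^{\theta H})<\infty,
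$$
*and $\pi_\tau(g)\to\pi(g)$ for all continuous $g$ with $|g|\le Ce^{\theta H}$.*

### 3.1. Discrete virial estimates

We work along a sequence with $\tau\to0$ and $E\to\infty$. Set $R=E^{1/(2m)}$ and $\kappa=\tau R^{m-1}$. Then $E\ll E_1$ means $\kappa\to0$, and $E\ll E_2$ means $\tau\kappa\to0$.

For fixed $T,M>0$, let
$$
\zeta=T\wedge\inf\{t\ge0:\mathcal E_t\ge ME\}.
$$
On $\{H\le ME\}$ we have $|p|\le CR^m$ and $|q|\le CR$. Constants may depend on $T$ and $M$. All $O$ and $o$ bounds are deterministic and uniform in the state and in time.

Call a sequence of events *negligible* if their probabilities, uniformly in the initial point, are $O(e^{-LE})$ for every $L$. Let $\mathcal G$ be the event that
$$
|W_t-W_{t_n}|\le\tau^{1/4}\sqrt E\qquad\text{for all }t_n\le T,\ t\in[t_n,t_{n+1}].
$$
Its complement has probability at most $C\tau^{-1}e^{-cE/\sqrt\tau}$, so it is negligible. On $\mathcal G$,
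$$
p_t=\bar P_n+o(R^m),\qquad q_t=(1+O(\tau))\bar Q_n\qquad(t_n<\zeta,\ t_n<t\le t_{n+1}). \tag{3.2}
$$

For a step (2.3) and a function $f$, write $[f]$ for the increment of $f$ and $\langle f\rangle$ for the mean of its two endpoint values. Put
$$
x=\tfrac12(q+q'),\qquad y=\tfrac12(q'-q),\qquad\lambda=|x|+|y|,
$$
$$
F=\langle\nabla U_*\rangle,\qquad G=\frac12\int_{-1}^1\nabla U_*(x+sy)\,ds,\qquad S=x+\tfrac{h^2}4G.
$$
A subscript $n$ refers to the step from $X_n$ to $\Upsilon(X_n)$.

**Lemma 3.4.** *For a step of size $h\le\tau$ in $\{H\le ME\}$,*
$$
G\cdot x\ge c|x|^2\lambda^{k-1},\qquad|F|+|G|\le C|x|\lambda^{k-1},\qquad|F-kG|\le C|x|^3\lambda^{k-3}, \tag{3.3}
$$
$$
2y=h\langle p\rangle+O(hR),\qquad[p]=-hG+o(R^m),\qquad h|G|=O(R^m). \tag{3.4}
$$
*Furthermore,*
$$
\langle|p|^2\rangle=G\cdot S+h^{-1}[p\cdot q]+o(E), \tag{3.5}
$$
$$
\langle2mU_*\rangle=F\cdot S+\tfrac h4[p\cdot\nabla U_*]+o(E). \tag{3.6}
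$$

The proof is an algebraic computation, given in Appendix A. By (3.3), $F\approx kG$ whenever $|x|\ll\lambda$. The next lemma shows that the remaining steps do not matter when the oscillation is unresolved.

**Lemma 3.5.** *If $h=\tau$ and $\kappa\to\infty$, then on $\mathcal G$,*
$$
\sum_{t_n<\zeta}\tau^2|F_n-kG_n|=o(R^m).
$$

*Proof.* By (3.3), $|F-kG|\le C|G|(|x|/\lambda)^2$. Fix $\eta\in(0,1)$, and call an index $n$ with $t_n<\zeta$ *bad* if
$$
|x_n|\ge\eta\lambda_n\qquad\text{and}\qquad\tau|G_n|\ge\eta R^m.
$$
The other indices contribute at most $C\eta R^m$ to the sum, and each bad index contributes at most $C\tau R^m$. It therefore suffices to show that there are $o(1/\tau)$ bad indices.

Let $\ell=(R^m/\tau)^{1/k}$. At a bad index, (3.3) and (3.4) give
$$
c_\eta\ell\le|x_n|\le\lambda_n\le C_\eta\ell. \tag{3.7}
$$
At every index, $\langle p\rangle=O(R/\tau)=O(R^m/\kappa)$. Together with (3.2) and (3.4), this yields
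$$
\bar P_n=-P_n+o(R^m),\qquad P_{n+1}=-P_n+o(R^m),\qquad\tau G_n=2P_n+o(R^m). \tag{3.8}
$$

Fix an integer $N$. Let $j$ be bad, put $\mathbf e=G_j/|G_j|$, and consider $j\le n<j+N$ with $t_n<\zeta$. By (3.8),
$$
(-1)^{n-j}G_n/|G_n|=\mathbf e+o(1).
$$
Since $G_n\cdot x_n\ge c|G_n||x_n|$, it follows that $(-1)^{n-j}x_n\cdot\mathbf e\ge c|x_n|$ for small $\tau$. Now $Q_{n+1}=\rho(2x_n-Q_n)$. Hence the numbers $\alpha_n=(-\rho)^{j-n}Q_n\cdot\mathbf e$ satisfy
$$
\alpha_{n+1}=\alpha_n-2(-\rho)^{j-n}x_n\cdot\mathbf e\le\alpha_n-2c|x_n|.
$$
Thus $\alpha_n$ is nonincreasing. By (3.7), it drops by at least $2cc_\eta\ell$ at each bad index, and at such an index $|\alpha_n|\le2C_\eta\ell$ once $\rho^{-N}\le2$.

Each block of $N$ consecutive indices therefore contains at most $N_\eta$ bad ones, with $N_\eta$ independent of $N$. So $\limsup\tau\,\#\{\text{bad indices}\}\le TN_\eta/N$. Let $N\to\infty$. ∎

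We say that **$(V_r)$** holds along the sequence if, for all $T,M,\epsilon>0$, the event
$$
\sup_{t\le\zeta}|B_t-rA_t|>\epsilon E
$$
is negligible. We write **$(V_r^+)$** for the same property without the absolute value. Both are unchanged when $E$ is multiplied by a constant.

**Proposition 3.6.**

*(i) $(V_1)$ holds for the capped scheme. It holds for SAVF and SPAVF if $E\ll E_1$.*

*(ii) $(V_k)$ holds for SAVF and SPAVF if $E_1\ll E\ll E_2$.*

*(iii) There is $r_0\ge1$, depending only on $U_*$, such that $(V_{r_0}^+)$ holds for SAVF and SPAVF whenever $E\ll E_2$.*

*Proof. Step 1: reduction to sums.* On $\{H\le ME\}$ we have $|\hat p|^2=|p|^2+o(E)$ and $w=2mU_*+o(E)$. By (3.2), on $\mathcal G$ and for $t\le\zeta$,
$$
A_t=\tau\sum_{t_n<t}\langle|p|^2\rangle_n+o(E),\qquad B_t=\tau\sum_{t_n<t}\langle2mU_*\rangle_n+o(E). \tag{3.9}
$$

*Step 2: telescoping.* Suppose that a smooth function $\chi$ satisfies
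$$
|\chi|+|\mathcal L^S\chi|+|\nabla_p\chi|^2=o(E)\qquad\text{on }\{H\le ME\}. \tag{3.10}
$$
By Itô's formula,
$$
\sum_{t_n<t}[\chi]_n=\chi(Y_t)-\chi(Y_0)-\int_0^t\mathcal L^S\chi(Y_s)\,ds-\sigma\int_0^t\nabla_p\chi(Y_s)\cdot dW_s.
$$
The martingale has quadratic variation $o(E)$ at time $\zeta$. By the exponential martingale inequality, the sum is bounded by $\epsilon E$ for all $t\le\zeta$, outside a negligible event.

We apply this to
$$
\chi_1=\frac\tau h\,p\cdot q,\qquad\chi_2=\frac{\tau^2}4\,p\cdot\nabla U_*.
$$
For $h=\tau$, the function $\chi_1$ satisfies (3.10) because $m\ge2$. The function $\chi_2$ satisfies it if $\tau\kappa\to0$.

For the capped scheme, $\tau/h=\phi(\hat H)$, where $s|\phi'(s)|+s^2|\phi''(s)|\le C\phi(s)$ and
$$
\phi(\hat H)\le1+C\sqrt\tau R^{m-1}=o(R^{m-1}).
$$
Since $|\hat p|^2+|\mathcal L^SH|\le C\hat H$, we get $|\chi_1|+|\mathcal L^S\chi_1|\le C\phi R^{m+1}$ and $|\nabla_p\chi_1|\le C\phi R$. So (3.10) holds again. In every case $[\chi_1]=(\tau/h)[p\cdot q]$, because $H$ is conserved.

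*Step 3: the three cases.* In case (i), $h\hat H^{(m-1)/(2m)}=o(1)$ on $\{H\le ME\}$. The bounds $|y|\le Ch\hat H^{1/2}$ and $|G|\le C\hat H^{k/(2m)}$ then give $y=o(R)$ and $hG=o(R^m)$. Hence $G\cdot S=\langle2mU_*\rangle+o(E)$, and (i) follows from (3.5), (3.9) and Step 2.

In cases (ii) and (iii), equations (3.5), (3.6) and (3.9) give
$$
B_t-rA_t=\tau\sum_{t_n<t}(F_n-rG_n)\cdot S_n+\sum_{t_n<t}[\chi_2-r\chi_1]_n+o(E).
$$
In case (ii), $|S|\le C(R+\tau R^m)\le C\tau R^m$. By Lemma 3.5, the first sum is $o(E)$ for $r=k$. In case (iii), (3.3) gives
$$
F\cdot S\le C|G|\big(|x|+\tfrac{\tau^2}4|G|\big)\le r_0\,G\cdot S,
$$
so the first sum is nonpositive for $r=r_0$. ∎

### 3.2. From virial estimates to tails

Put $\theta_r=(1+r)\beta/2$.

**Proposition 3.7.** *Suppose that $(V_r)$ holds with $r\ge1$. Suppose also that the scheme is capped, or that it is SAVF or SPAVF and $E\ll E_2$. Then $\beta_\tau(E)\to\theta_r$.*

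*Proof.* By (2.5), for every real $r$,
$$
Z_t^r:=\exp\big\{\theta_r\mathcal M_t-\tfrac12\theta_r^2\sigma^2A_t\big\}
=\exp\big\{\theta_r\big(\mathcal E_t-\mathcal E_0+\tfrac\upsilon2(B_t-rA_t)\big)\big\} \tag{3.11}
$$
is a positive local martingale. Also, (B) gives $H\le\frac12|\hat p|^2+w+C$, so
$$
\int_0^t\mathcal E_s\,ds\le\tfrac12A_t+B_t+Ct. \tag{3.12}
$$

*Step 1: upper bound on the tail.* Start from $\pi_\tau$, and fix $\epsilon\in(0,1)$. Let $t_N$ be the last grid point in $[0,T]$, and put $\varsigma=\inf\{t:\mathcal E_t\le\epsilon E\}$.

Choose $M>4\theta_r/\beta$. Lemma 2.1 with $\theta=\beta/4$ gives $\mathbb P(\zeta<T)\le Ce^{-\theta_rE}$.

On $\{\zeta=T,\ \varsigma>t_N\}$, equations (3.11) and (3.12) give
$$
\log Z_{t_N}^{-1/2}\ge\tfrac\beta4\big(-ME+\tfrac\upsilon2(T-1)(\epsilon E-C)\big),
$$
where the superscript is the parameter $r=-\frac12$. If $T$ is chosen large, the right side exceeds $\theta_rE$ for large $E$. By Markov's inequality, this event has probability at most $e^{-\theta_rE}$.

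On $\{\zeta=T,\ \varsigma\le t_N,\ \mathcal E_{t_N}>E\}$, outside a negligible event, $(V_r)$ gives
$$
Z^r_{t_N}/Z^r_\varsigma\ge e^{\theta_rE(1-\epsilon-\upsilon\epsilon)}.
$$
We have $\mathbb E[Z^r_{t_N}/Z^r_{\varsigma\wedge t_N}]\le1$ and $\pi_\tau(H>E)=\mathbb P(\mathcal E_{t_N}>E)$. Adding the three bounds and letting $\epsilon\to0$ yields $\liminf\beta_\tau(E)\ge\theta_r$.

*Step 2: the cost of doubling the energy.* Put $T_0=1+13/\upsilon$ and
$$
\Pi(\tau,E)=\inf_{H(X)\ge E}\mathbb P_X\big(H(X_n)\ge2E\text{ for some }t_n\le T_0+1\big).
$$
We claim that $(V_r^+)$ alone, with $r\ge1$, implies
$$
\liminf E^{-1}\log\Pi(\tau,E)\ge-\theta_r. \tag{3.13}
$$

We may assume $E\le H(X)<2E$. Take $T=T_0$ and $M=2+\epsilon$ with $\epsilon$ small, and define $d\mathbb Q=Z^r_\zeta\,d\mathbb P_X$. Since $A_\zeta\le CE$, this is a probability measure whose density has second moment at most $e^{CE}$. By the Cauchy–Schwarz inequality, negligible events have $\mathbb Q$-probability tending to zero.

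Under $\mathbb Q$, the process $\mathcal M-\upsilon(1+r)A$, stopped at $\zeta$, is a martingale with variance $O(E)$. Thus, with $\mathbb Q$-probability at least $\frac12$, the event $\mathcal G$ holds and, for all $t\le\zeta$,
$$
B_t\le rA_t+\epsilon E,\qquad\mathcal E_t\ge E+\tfrac\upsilon2(1+r)A_t-(1+\upsilon)\epsilon E.
$$
On this event $\mathcal E_t\ge E/2$ for $t\le\zeta$, so (3.12) gives $\zeta E/2\le(1+r)A_\zeta+2\epsilon E$. It follows that
$$
3E\ge\mathcal E_\zeta\ge\upsilon\zeta E/4.
$$
Hence $\zeta<T_0$ and $\mathcal E_\zeta=(2+\epsilon)E$. By (3.2), the energy at the next grid point is at least $2E$. On the same event, (3.11) gives $Z^r_\zeta\le e^{\theta_rE(1+\epsilon+\upsilon\epsilon)}$. Therefore
$$
\Pi(\tau,E)\ge\tfrac12e^{-\theta_rE(1+\epsilon+\upsilon\epsilon)}
$$
eventually, which proves (3.13).

As a consequence, there are positive constants $\delta,E_*,C_0$ such that
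$$
\Pi(\tau,E')\ge e^{-C_0E'}\qquad\text{whenever }\tau\le\delta,\ E_*\le E'\le\delta E_2. \tag{3.14}
$$
Otherwise some sequence would contradict (3.13) and Proposition 3.6(iii). For the capped scheme, Proposition 3.6(i) gives (3.14) without the restriction $E'\le\delta E_2$.

*Step 3: lower bound on the tail.* We need two elementary facts.

First, $\log\hat H(Y_t)$ is a continuous Itô process with bounded coefficients. So for each $\epsilon\in(0,1)$ there is $s_\epsilon\in(0,1)$ with the following property. After any finite stopping time, with conditional probability at least $\frac12$, the process $\hat H(Y_t)$ stays above $1-\epsilon$ times its current value for a time $s_\epsilon$.

Second, suppose that $\mathcal E_t<4E_*+C_H$ on $[0,1]$. Then all jumps $\bar P_n-P_n$ in this interval are $O(\tau)$, and the momentum equation forces $|W_1|\le C(E_*)$. This last inequality fails with a fixed positive probability. Combining this with the first fact, for small $\tau$ and any initial point, the chain reaches $\{H\ge2E_*\}$ by time $2$ with probability at least some $c_*>0$.

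Choose $J$ with $E_*\le2^{-J}E<2E_*$, and put $T_1=2+J(T_0+1)$. By the strong Markov property, the chain reaches $\{H\ge E\}$ by time $T_1$ with probability at least
$$
c_*\prod_{j=1}^J\Pi(\tau,2^{-j}E).
$$
With conditional probability at least $\frac12$, it then spends at least $s_\epsilon/\tau$ steps in $\{H>(1-2\epsilon)E\}$. Counting visits of the stationary chain up to time $T_1+1$ gives
$$
\pi_\tau\big(H>(1-2\epsilon)E\big)\ge\frac{c_*s_\epsilon}{2(T_1+2)}\prod_{j=1}^J\Pi(\tau,2^{-j}E).
$$
Here $T_1=O(\log E)$. For each fixed $j$, (3.13) gives
$$
\liminf E^{-1}\log\Pi(\tau,2^{-j}E)\ge-2^{-j}\theta_r,
$$
while (3.14) bounds every such term below by $-2^{-j}C_0$. Fatou's lemma now yields
$$
\liminf E^{-1}\log\pi_\tau\big(H>(1-2\epsilon)E\big)\ge-\theta_r.
$$
Replace $E$ by $E/(1-2\epsilon)$ and let $\epsilon\to0$. ∎

*Proof of Theorem 3.1.* The first two cases follow from Propositions 3.6 and 3.7, since $\theta_1=\beta$ and $\theta_k=m\beta$.

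In the third case, Lemma 2.1 gives $\liminf\beta_\tau(E)\ge\beta/2$. For the converse, use (2.7) with $N=\lceil T/\tau\rceil$. By (2.6),
$$
N\delta_\tau(E)\le CR/\tau^2=C\sqrt E/(\tau\kappa)=o(\sqrt E).
$$
Also $\log(N+1)=o(E)$. Hence $\limsup\beta_\tau(E)\le\beta/(2(1-e^{-\upsilon T}))$, and we let $T\to\infty$. ∎

*Proof of Theorem 3.3.* Propositions 3.6(i) and 3.7 give the limit along every sequence. For $\theta<\theta'<\beta$, it follows that $\pi_\tau(H>E)\le e^{-\theta'E}$ for all small $\tau$ and all large $E$. This proves the moment bound, tightness, and uniform integrability of $e^{\theta H}$. It remains to identify the weak limit.

On bounded sets,
$$
\Upsilon=\mathrm{id}+\tau(-\nabla_qH,\nabla_pH)+O(\tau^2). \tag{3.15}
$$
Moreover, $\Upsilon$ preserves the sublevel sets of $H$. Thus, for $f\in C_c^\infty$, the functions $\tau^{-1}(\mathbb E_Xf(X_1)-f(X))$ converge uniformly to $\mathcal Lf(X)$, where $\mathcal L$ is the generator of (1.1). Every limit point $\mu$ of $\pi_\tau$ therefore satisfies $\mu(\mathcal Lf)=0$.

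By Echeverría's theorem [6, Theorem 4.9.17], a probability measure with this property is invariant when the martingale problem is well posed, as it is here. Under (B), the only invariant probability measure of (1.1) is $\pi$ [16, Theorem 3.2]. ∎

### 3.3. The dual Langevin equation

*Proof of Theorem 3.2.* Take $E=E_2$, so that $R^{m-1}=\tau^{-2}$ and $\kappa\to\infty$.

*Step 1: the limiting equations.* Let $\mathfrak s_0=1$, and let $\mathfrak s_t=(-1)^{n+1}$ on $(t_n,t_{n+1}]$. Define
$$
a_t=\mathfrak s_tp_t/R^m,\qquad b_t=\mathfrak s_tq_t/R,\qquad z_t=\nabla U_*(b_t)/k,\qquad\widetilde W_t=\int_0^t\mathfrak s_s\,dW_s.
$$
The process $\widetilde W$ is a Wiener process. The map $b\mapsto z$ is a homeomorphism of $\mathbb R^d$. Let $U_*^\star$ be the Legendre transform of $U_*$, and put $K(z)=U_*^\star(kz)/k$. Then $K\in C^1$, $K(z)=U_*(b)$ and $\nabla K(z)=b$.

By (3.3) and (3.4), $|x_n|^k\le C|G_n|\le C\tau R^k$. Thus $y_n=\bar Q_n+o(R)$. Using (3.4) again, the jump of $a$ at $t_n<\zeta$ is
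$$
(-1)^{n+1}\,2\langle p\rangle_n/R^m=4\tau b_{t_n+}+o(\tau).
$$
By (3.8), the jump of $z$ is
$$
(-1)^{n+1}\frac{2\tau^2F_n}{kR^m}=-4\tau a_{t_n+}+o(\tau)+O\big(\tau^2|F_n-kG_n|/R^m\big).
$$
Between jumps,
$$
da=-\tfrac\upsilon2a\,dt+\sigma E^{-1/2}d\widetilde W,\qquad dz=-\tfrac{k\upsilon}2z\,dt.
$$
Introduce
$$
\xi=a+\frac{k\upsilon}8z,\qquad\Phi(z)=K(z)+\frac{k\upsilon^2}{128}|z|^2.
$$
Summing the jumps, and using (3.2) and Lemma 3.5, we obtain on $\mathcal G$, uniformly for $t\le\zeta$,
$$
\begin{aligned}
z_t&=z_0-4\int_0^t\xi_s\,ds+o(1),\\
\xi_t&=\xi_0+\int_0^t\big(4\nabla\Phi(z_s)-m\upsilon\xi_s\big)ds+\sigma E^{-1/2}\widetilde W_t+o(1).
\end{aligned} \tag{3.16}
$$
Up to a constant rescaling of $z$, this is a Langevin equation with potential $\Phi$ and friction $m\upsilon$.

Expanding the squares shows that $I(a,b)=m\beta\big(\frac12|\xi|^2+\Phi(z)\big)$. It suffices to prove the theorem in the coordinates $(\xi,z)$, and we regard $I$ as a function of these. Let $t_N$ be the last grid point in $[0,T]$ with $N$ even. Under $\mathbb P_{\pi_\tau}$, the pair $(\xi_{t_N},z_{t_N})$ has the rescaled invariant law.

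*Step 2: the control problem.* Consider
$$
\dot z=-4\xi,\qquad\dot\xi=4\nabla\Phi(z)-m\upsilon\xi+\sigma u, \tag{3.17}
$$
with cost $\frac12\int|u|^2dt$. We do not need uniqueness of its solutions. With $\gamma=2m\upsilon/\sigma$, every solution satisfies
$$
\tfrac12|u|^2=\frac{dI}{dt}+\tfrac12|u-\gamma\xi|^2. \tag{3.18}
$$

Suppose that a solution stays in a compact set $\mathcal K$ on $[0,T]$ and has cost at most $L$. We claim that it visits a point where $I\le o_T(1)$, where $o_T(1)\to0$ as $T\to\infty$, uniformly over such solutions.

Indeed, (3.18) bounds $\int_0^T(|u|^2+|\xi|^2)dt$ independently of $T$. On some unit interval this integral is therefore $O(1/T)$. The restrictions to these intervals are equicontinuous, and every limit as $T\to\infty$ solves (3.17) with $u=0$ and $\xi=0$. It then has $\nabla\Phi(z)=0$, so $z=0$. This proves the claim.

*Step 3: closed sets.* Let $\mathcal C$ be closed and $0\le L<\inf_{\mathcal C}I$. Choose $M>4L/\beta$, so that $\mathbb P_{\pi_\tau}(\zeta<T)\le Ce^{-LE}$ by Lemma 2.1. Let $\mathcal K$ be a compact set containing the rescaled points of $\{H\le ME\}$, with either sign, for all small $\tau$.

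By Step 2 and (3.18), we can fix $T$ so large that no solution of (3.17) with cost at most $L$ stays in $\mathcal K$ on $[0,T]$ and ends in $\mathcal C$.

Let $\mathcal B_L$ be the compact set of paths $\int_0^\cdot u\,dt$ with cost at most $L$. There is $\delta>0$ such that, for small $\tau$, on the event
$$
\mathcal G\cap\{\zeta=T\}\cap\{(\xi_{t_N},z_{t_N})\in\mathcal C\}
$$
the path $E^{-1/2}\widetilde W$ has uniform distance at least $\delta$ from $\mathcal B_L$. Otherwise (3.16) and the Arzelà–Ascoli theorem would produce a solution of the excluded kind. By Schilder's theorem, this event has probability at most $e^{-(L-o(1))E}$. The upper bound follows.

*Step 4: open sets.* Fix a target point and $\epsilon>0$. Solve (3.17) backwards from the target with $u=\gamma\xi$, using Peano's theorem. By (3.18), the solution stays in a sublevel set of $I$, so it exists for all negative times, and its total cost is at most $I(\text{target})$. By Step 2 it passes arbitrarily close to the origin.

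The origin can be joined in unit time to a nearby point by taking $z$ to be a cubic polynomial in time. The required control tends to zero as that point approaches the origin. We thus obtain a solution $(\xi^*,z^*)$ on some interval $[0,T]$, from the origin to the target, with bounded control $u^*$ and cost at most $I(\text{target})+\epsilon$.

Choose $M$ larger than the maximum of $\frac12|a|^2+U_*(b)$ along this path. Put
$$
u_t=u_t^*+\frac4\sigma\big(\nabla\Phi(z_t^*)-\nabla\Phi(z_t)\big),
$$
$$
\frac{d\mathbb Q}{d\mathbb P_{\pi_\tau}}=\exp\Big\{\sqrt E\int_0^\zeta u\cdot d\widetilde W-\frac E2\int_0^\zeta|u|^2dt\Big\}.
$$
Since $u$ is bounded on $(0,\zeta]$, we have $\mathbb Q(\mathcal G)\to1$, as in the proof of Proposition 3.7. The initial law is unchanged, so $(\xi_0,z_0)\to0$ in $\mathbb Q$-probability by Lemma 2.1.

Under $\mathbb Q$, the feedback cancels the nonlinear term in (3.16). The difference $(\xi-\xi^*,z-z^*)$ therefore solves a linear integral equation on $[0,\zeta]$ whose forcing tends uniformly to zero in probability. By Grönwall's inequality, the difference tends to zero uniformly in probability. Consequently $\mathbb Q(\zeta=T)\to1$, and
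$$
E^{-1}\log\frac{d\mathbb Q}{d\mathbb P_{\pi_\tau}}\longrightarrow\frac12\int_0^T|u^*|^2dt
$$
in $\mathbb Q$-probability. Every neighbourhood of the target thus has rescaled invariant measure at least $\exp\{-E(I(\text{target})+2\epsilon)\}$ for small $\tau$. This proves the lower bound. ∎

## 4. Examples and extensions

In this section $d=1$ and $U=q^4/4$, as in [3].

### 4.1. The quartic oscillator

Here $E_1=\tau^{-4}$ and $E_2=\tau^{-8}$. The laws of $(\tau^4p,\tau^2q)$ under $\pi_\tau$ satisfy a large deviation principle with speed $\tau^{-8}$ and rate function
$$
I(p,q)=\beta\Big(\frac{p^2}4+\frac{q^4}2+\frac34\Big(p+\frac\upsilon6q^3\Big)^2\Big).
$$
Near the origin $I\sim2\beta H_0$. Far out along the curve $p=-\upsilon q^3/6$, we have $I\sim\frac\beta2H_0$. The formula thus displays both neighbouring plateaus.

We do not identify the limit of $\beta_\tau(E)$ at the first transition $E\asymp E_1$, and we do not decide integrability at the endpoint $\theta=\beta/2$.

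### 4.2. The discrete gradient and Strang schemes

For the SDG scheme of [3], a nontrivial step satisfies
$$
-\frac{[p]}\tau=x^3+\frac{4xy^4}{[p]^2+[q]^2}+\frac\upsilon2\langle p\rangle.
$$
The first two terms on the right have the same sign. Hence $|x|^3\le C_\tau\sqrt E$ on $\{H\le E\}$, and
$$
|[q^4/4]|=2|xy|(x^2+y^2)\le C_\tau E^{11/12}.
$$
Since $[pq]=O(E^{3/4})$, conservation of $H$ gives $[p^2]=o(E)$. Thus $\delta_\tau(E)=o(\sqrt E)$, and Theorem 2.2 applies.

The Strang SAVF scheme of [3] places the stochastic step between two conservative half steps. In stationarity, the law just after the stochastic step is invariant for (2.2), with $\Upsilon$ the composition of two half steps. It gives $H$ the same distribution as the invariant measure of the Strang scheme. By (2.6), this composition satisfies $\delta_\tau(E)=o(\sqrt E)$. The critical exponent is again $\beta/2$.

### 4.3. Accuracy of the capped scheme

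The capped map is conservative, so it retains the Lyapunov structure of [3]. Let $\Delta=\Upsilon(X)-X$. By (2.4),
$$
|\tau^{-1}\Delta-h^{-1}\Delta|\le\tfrac12\hat H(X)^{1/2}|\Delta|.
$$
By (2.3), $h^{-1}\Delta$ differs from the Hamiltonian vector field at $X$ by at most $C|\Delta|\hat H(X)^{1/2}$. In addition, $|\tau^{-1}\Delta|\le C\hat H(X)$, which has bounded moments of all orders by Lemma 2.1.

These are the consistency and moment hypotheses of [3, Theorem 3.1], whose conclusion is strong convergence of order one on bounded time intervals. Recovering the Gibbs exponent therefore costs no strong order.

## Appendix A. Some proofs

*Proof of Proposition 2.3.* Under (B), the Hessian of $U$ is bounded below. After eliminating $p'$ from (2.3), the equation for $q'$ is strongly monotone for small $h$. It has a unique solution, depending smoothly on the data, and (3.15) holds in $C^1$ on bounded sets.

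Let $V=e^{\beta H/4}$ and $N=\lceil1/\tau\rceil+1$. By Lemma 2.1, $\mathbb E_XV(X_N)\le e^{-1}V(X)+C$. By Harris' theorem [10], this drift condition and a uniform minorization of the $N$-step kernel on $\{V\le4C\}$ imply geometric ergodicity. That set lies in a ball of some radius $L$ independent of $\tau$.

Restrict attention to trajectories with $|P_n|<L+4$ for $1\le n\le N$. Their positions stay in a bounded set independent of $\tau$. On this set,
$$
(Q_{n+1}-Q_n)/\tau=P_n+O(\tau)\qquad\text{in }C^1.
$$
For small $\tau$ and fixed $Q_n$, the map $P_n\mapsto Q_{n+1}$ is therefore a diffeomorphism onto a set containing the ball of radius $(L+3)\tau$ about $Q_n$. Given $X_{n-1}$, the position $Q_n$ is determined, and $P_n$ is a nondegenerate Gaussian with bounded mean.

Join $Q_1$, which satisfies $|Q_1|\le L+1$, to the origin by $N-1$ equal steps. The joint density of $(Q_2,\dots,Q_N,P_N)$ is bounded below when the positions are within $\tau$ of this path and $|P_N|<1$. The bound is uniform in the initial point. Integrating out $Q_2,\dots,Q_{N-1}$ gives the minorization. The unique invariant measure of the $N$-step kernel is also invariant for the one-step kernel. ∎

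*Proof of Lemma 3.4.* Write
$$
\nabla U_*(x+sy)=\sum_{j=0}^ks^jb_j(x,y),
$$
where $b_j$ has degree $j$ in $y$ and degree $k-j$ in $x$. Then
$$
F=\sum_{j\text{ even}}b_j,\qquad G=\sum_{j\text{ even}}\frac{b_j}{j+1}.
$$
Since $k$ is odd, every term contains $x$. In $F-kG$ the term $j=k-1$ cancels, so every remaining term has degree at least three in $x$. This proves the two upper bounds in (3.3).

Because $\nabla U_*$ is odd,
$$
G\cdot x=\frac12\int_{-1}^1\!\int_0^1x\cdot\nabla^2U_*(ux+sy)x\,du\,ds
\ge c|x|^2\int_{-1}^1\!\int_0^1|ux+sy|^{k-1}du\,ds.
$$
The last integral is continuous, homogeneous of degree $k-1$, and positive for $(x,y)\ne0$. It is therefore at least $c\lambda^{k-1}$, which completes the proof of (3.3).

The first relation in (3.4) is immediate from (2.3). Write the momentum equation as $[p]=-hG+hD$. Each nonconstant lower-order part of $U$ has even degree $j+1$ with $j\le k-2$. By the expansion above, it contributes to $D$ at most
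$$
C|x|\lambda^{j-1}\le C(|x|\lambda^{k-1})^{j/k}\le C|G|^{j/k}.
$$
Hence $|D|\le C(R^m+|G|^{1-2/k})$. Since $[p]=O(R^m)$, we first obtain $h|G|=O(R^m)$, and then
$$
hD=o(R^m),\qquad D=o(R^k).
$$
The last estimate uses $|G|\le CR^k$ and $m<k$. This proves (3.4).

For (3.5), the product rule for increments gives
$$
h^{-1}[p\cdot q]=\langle p\rangle\cdot\frac{2y}h+\frac{[p]}h\cdot x=|\langle p\rangle|^2-G\cdot x+o(E),
$$
and
$$
\langle|p|^2\rangle=|\langle p\rangle|^2+\tfrac14|[p]|^2=|\langle p\rangle|^2+\tfrac{h^2}4|G|^2+o(E).
$$
Subtracting yields (3.5).

For (3.6), Euler's identity gives
$$
\langle2mU_*\rangle=\langle q\cdot\nabla U_*\rangle=x\cdot F+\tfrac12y\cdot[\nabla U_*].
$$
Since $h|F|\le Ch|G|=O(R^m)$, we also have
$$
\tfrac h4[p\cdot\nabla U_*]=\tfrac h4\langle p\rangle\cdot[\nabla U_*]+\tfrac h4[p]\cdot F
=\tfrac12y\cdot[\nabla U_*]-\tfrac{h^2}4G\cdot F+o(E).
$$
Subtracting yields (3.6). ∎
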